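\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\title{\bf Bend-Back between System Designs: Rate-Optimal Lower Bounds for Order-Preserving Reliability Confidence Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower confidence limit bends back when it falls although the true reliability rises. \citet{gong} gave a second-order accurate double bootstrap limit that seldom bends back in mission time, and left the complete removal of bend-back open. We show that bend-back between designs cannot always be removed at that accuracy. Take the two layouts of a $2\times2$ series-parallel system with two units of each of two component types, from a Weibull, log-normal or exponential model. One layout is always at least as reliable as the other. For all root-$n$ consistent limits, the coverage error and the probability of reversing this order, each maximized over a small parameter neighborhood, add up to at least $cn^{-1/2}$. The rate is attained both without reversals and with coverage error $O(n^{-1})$. With unlimited resampling and equally reliable types, the double bootstrap percentile method reverses the order with probability tending to $68.3\%$. We also treat all coherent systems with at most $k_i$ units of type $i$. Up to constants and truncation at one, the minimax median shortfall of a valid limit is $(\max_i k_i/n)^{1/2}$, and preserving the order of designs adds $\{\sum_i\binom{k_i}{2}\}^{1/2}/n$. With $d$ types used twice each, the sample size needed for a fixed small shortfall thus rises from a constant to order $\sqrt d$.
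\end{abstract}

\noindent{\it Keywords:} System reliability assessment; Bend-back; Double bootstrap; Coverage error; Minimax lower bound.

\section{Introduction}

This article concerns lower confidence limits (LCLs) for the reliability of a system whose components have been tested separately. One set of component tests can be used to assess many candidate designs. If a redesign is known to be at least as reliable as the original for every value of the component parameters, its LCL should not be smaller. We ask how much accuracy this requirement costs.

Exact limits originate with \citet{buehler}, and their computation is still being developed \citep{li26}. Approximate limits include the delta method \citep{hongmeeker} and Cornish--Fisher refinements \citep{winterbottom}. \citet{gong} introduced the double bootstrap percentile method with transformed resamples (DBPT) for log-location-scale lifetimes. With $n$ specimens per component, it reduces the coverage error from the $O(n^{-1/2})$ of the bootstrap percentile method (BP) to $O(n^{-1})$. BP never exhibits \emph{bend-back} \citep{hong08}, in which the limit and the true reliability move in opposite directions. DBPT did so in 20 of $10^4$ simulated runs, and its authors name the complete removal of the phenomenon as a goal for future work.

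In those studies the true reliability is changed through the mission time. We change it through the design, and allow a component type to occupy several positions, as is usual in redundant systems \citep{jincoit}. BP is free of bend-back in this sense too. The question is whether a more accurate method can be.

The closest earlier work is on testing. Preserving the order of designs is a form of the coherence of \citet{gabriel}: rejecting a hypothesis should entail rejecting every hypothesis contained in it. Unbiased and nearly unbiased tests can behave incoherently \citep{schervish,perlman}. For the bootstrap, the relevant mechanism is the curvature correction described by \citet{efron} and \citet{shimodaira}. There is also a parallel with the nonexistence of nonnegative unbiased estimators \citep{lamotte,jacob}. These results concern particular procedures or exact unbiasedness. We know of no earlier rate bound that applies to all order-preserving reliability limits.

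Our contributions are as follows. First, for two layouts of a four-unit system, no root-$n$ consistent method can preserve the order and have locally uniform coverage error $o(n^{-1/2})$. The rate of BP is therefore optimal among such methods. More generally, the coverage error and the bend-back probability cannot both be $o(n^{-1/2})$. Second, when the two types are equally reliable, DBPT with unlimited resampling reverses these layouts with probability tending to $0.683$. A randomized repair lowers this to $O(n^{-1/2})$ and keeps second-order accuracy, which is the best possible rate. Third, for any number of types and any bounds on their repetitions, we determine up to constants the minimax precision of valid limits, with and without order preservation. For large systems the requirement can make a limit useless. All of these lower bounds concern comparisons between designs. They do not exclude removing bend-back in mission time for a single design.

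Section~\ref{sec:model} sets out the model. Section~\ref{sec:small} treats the four-unit system, and Section~\ref{sec:large} treats large systems. Section~\ref{sec:end} discusses limitations. The proofs are collected in the Appendix.

\section{Reliability Assessment of Competing Designs}\label{sec:model}

\subsection{Component types and ordered designs}

There are $d$ component types. The log-lifetime of type $i$ has distribution function $F_i\{(\cdot-\mu_i)/\sigma_i\}$. Throughout, each type is \emph{log-normal} ($F_i=\Phi$), \emph{Weibull} ($F_i(u)=1-\exp(-e^u)$), or \emph{exponential} (Weibull with $\sigma_i=1$ known). We observe $n$ lifetimes of each type, all independent. At a fixed mission time $t$, type $i$ has reliability $r_i=1-F_i\{(\log t-\mu_i)/\sigma_i\}$.

We write $\Pp_r$ for the law of the data at $r=(r_1,\dots,r_d)$, with the $\sigma_i$ held at arbitrary fixed values. Our lower bounds allow a method to know these values. Our upper bounds do not depend on them.

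A \emph{design} is a coherent structure with a type assigned to each position. Distinct units fail independently, so the reliability of a design is a polynomial $\psi(r)$. We write $\psi\preceq\psi'$ if $\psi(r)\le\psi'(r)$ for all $r\in[0,1]^d$. A \emph{method} assigns a limit $L_\psi$ to each design, using the data and possibly independent random numbers. It \emph{bends back} between $\psi\preceq\psi'$ if $L_\psi>L_{\psi'}$. It is \emph{order-preserving} if this has probability zero for every ordered pair.

The basic example consists of two parallel pairs connected in series, with two units of each of two types. Write $r=(x,y)$. In the \emph{matched} layout each pair contains one type, and in the \emph{mixed} layout each pair contains both. Their reliabilities are
\[
\psi_0=\{1-(1-x)^2\}\{1-(1-y)^2\},\qquad \psi_1=\{1-(1-x)(1-y)\}^2 .
\]
Expanding gives
\begin{equation}\label{eq:square}
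\psi_1(x,y)-\psi_0(x,y)=(x-y)^2 .
\end{equation}
Thus $\psi_0\preceq\psi_1$, a comparison of the kind familiar from optimal assembly \citep{derman}.

\subsection{The bootstrap percentile procedures}

Let $\hat r$ be the moment estimator used by \citet{gong}. By their Theorem~3, it can be written as
\begin{equation}\label{eq:transform}
\hat r_i=1-F_i\big[\{F_i^{-1}(1-r_i)-\bar Z_i\}\kappa_{i2}/M_i+\kappa_{i1}\big].
\end{equation}
Here $\bar Z_i$ and $M_i^2$ are the sample mean and variance of $n$ draws from $F_i$, and $\kappa_{i1},\kappa_{i2}^2$ are their population values. For an exponential type, $\hat r_i=r_i^{1/\bar E_i}$, where $\bar E_i$ is the mean of $n$ standard exponential variables. The law of $\hat r$ therefore depends only on $r$.

Put $U_\psi(v;r)=\Pp_r\{\psi(\hat r)\le v\}$, and let $Q_\psi(\cdot\,;r)$ be the corresponding quantile function. Let $\alpha_\psi(r)$ be the $\alpha$-quantile of $U_\psi\{\psi(r);\hat r\}$ under $\Pp_r$. With unlimited resampling in both layers, the two limits at level $1-\alpha$ are
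\[
L^{\rm BP}_\psi=Q_\psi(\alpha;\hat r),\qquad L^{\rm DBPT}_\psi=Q_\psi\{\alpha_\psi(\hat r);\hat r\}.
\]
We study these idealized versions, so none of the effects below is Monte Carlo error. BP is order-preserving, because ordered random variables have ordered quantiles.

Let $\Sigma(r)$ be the asymptotic covariance matrix of $\sqrt n(\hat r-r)$, and put $\tau_\psi^2=\nabla\psi^{T}\Sigma\nabla\psi$. We write $z=\Phi^{-1}(1-\alpha)$ and $\phi=\Phi'$.

\section{Coverage Accuracy and Bend-Back in a Four-Unit System}\label{sec:small}

In this section the two types belong to the same family, and $\alpha\in(0,1)$ is fixed. For limits $L_0,L_1$ of the two layouts and a parameter set $\K$, define
\[
\varepsilon(\K)=\max_{j=0,1}\sup_{r\in\K}\big|\Pp_r\{L_j\le\psi_j(r)\}-(1-\alpha)\big|,
\qquad \beta(\K)=\sup_{r\in\K}\Pp_r(L_0>L_1).
\]

\subsection{A lower bound for all methods}

Some requirement of informativeness is needed. Reporting $0$ for both layouts with probability $1-\alpha$, and $1$ otherwise, gives $\varepsilon=\beta=0$. We use a condition that is weaker than root-$n$ consistency and is imposed at one point only.

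\begin{theorem}\label{thm:lower}
Fix $\bar r=(\rho,\rho)$ with $0<\rho<1$, and fix $K,\gamma>0$. There are positive constants $c,K',n_0$, depending only on $\rho,K,\gamma$, with the following property. If $n\ge n_0$ and the limits $L_0,L_1$, possibly randomized, satisfy
\begin{equation}\label{eq:informative}
\Pp_{\bar r}\big\{|L_0-\psi_0(\bar r)|\le Kn^{-1/2}\big\}\ge\gamma,
\end{equation}
then, for $\K_n=\{r:|r-\bar r|\le K'n^{-1/2}\}$,
\[
\varepsilon(\K_n)+\beta(\K_n)\ge c\,n^{-1/2}.
\]
\end{theorem}

No smoothness or asymptotic expansion is assumed of the limits. Subject to \eqref{eq:informative}, the theorem covers exact limits, further bootstrap iterations and any post-processing of DBPT. It also covers limits computed from censored versions of the data.

The idea is that, by \eqref{eq:square}, ordered and accurate limits must nearly coincide when $x=y$, but must be about $1/n$ apart when $x-y=n^{-1/2}$. Log-convexity of the likelihood makes these demands incompatible.

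\subsection{Bend-back of the double bootstrap percentile method}

\begin{theorem}\label{thm:dbpt}
Let $\K\subset(0,1)^2$ be compact. With unlimited resampling, BP has $\varepsilon(\K)=O(n^{-1/2})$ and $\beta(\K)=0$, and DBPT has $\varepsilon(\K)=O(n^{-1})$. For every $\rho\in(0,1)$,
\[
\lim_{n\to\infty}\Pp_{(\rho,\rho)}\big(L_0^{\rm DBPT}>L_1^{\rm DBPT}\big)=2\Phi(1)-1\approx0.683 .
\]
\end{theorem}

The limiting probability does not depend on the confidence level, the component reliability or the family. Calibration removes the bias of $(\hat x-\hat y)^2$ as an estimator of \eqref{eq:square}. When $x=y$, the corrected difference behaves like a positive multiple of $\chi_1^2-1$.

\subsection{A repair that attains the bound}

Replacing $L_1$ by $\max(L_0,L_1)$ restores the order, and hence loses second-order accuracy by Theorem~\ref{thm:lower}. The lost coverage can be recovered on a rare event. Starting from the DBPT limits $L_0,L_1$, put
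\[
D=(L_0-L_1)_+,\qquad p=\min\left\{1,\ \frac{\phi(z)\sqrt n\,D}{\alpha\,\tau_{\psi_1}(\hat r)}\right\}.
\]
Given the data, report $\tilde L_1=0$ with probability $p$, and $\tilde L_1=\max(L_0,L_1)$ otherwise.

\begin{theorem}\label{thm:repair}
For every compact $\K\subset(0,1)^2$, the pair $(L_0,\tilde L_1)$ has $\varepsilon(\K)=O(n^{-1})$ and $\beta(\K)=O(n^{-1/2})$.
\end{theorem}

The repair trades frequent small reversals for rare large ones. Its purpose is to show that the rate in Theorem~\ref{thm:lower} is attained, and we do not recommend it for practice. Table~\ref{tab} summarizes the three methods.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Method & Coverage error & Bend-back probability\\ \hline
BP & $\Theta(n^{-1/2})$ & $0$\\
DBPT & $O(n^{-1})$ & $\to0.683$ at $x=y$\\
Repaired DBPT & $O(n^{-1})$ & $\Theta(n^{-1/2})$
\end{tabular}
\caption{The two layouts, over a fixed compact neighborhood of a point $(\rho,\rho)$. Each method satisfies \eqref{eq:informative}, so the lower bounds in the $\Theta$ entries follow from Theorem~\ref{thm:lower}.}
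\label{tab}
\end{table}

\begin{remark}
Both local uniformity and repeated types are needed.

For the first, report $L_0^{\rm DBPT}$ for both layouts when $|\hat x-\hat y|\le n^{-1/4}$, and otherwise give the mixed layout the larger DBPT limit. This preserves the order and has error $O(n^{-1})$ at each fixed $r$. As with Hodges' estimator, the pointwise rate conceals larger errors nearby.

For the second, suppose that no type is repeated. If $\psi\preceq\psi'$ are distinct polynomials, then $\psi'-\psi$ is multilinear and nonnegative at the vertices of the cube, so it is strictly positive inside. For fixed $d$, Lemma~\ref{lem:expansion} shows that the order-preserving limit $\max_{\psi'\preceq\psi}L^{\rm DBPT}_{\psi'}$ then equals $L^{\rm DBPT}_\psi$ with probability $1-O(n^{-1})$, uniformly on compact subsets of $(0,1)^d$.
\end{remark}

\section{The Cost of Preserving Order in Large Systems}\label{sec:large}

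In a large system the same conflict can occur in many modules. We now show that no method can prevent it from accumulating.

Fix positive integers $k_1,\dots,k_d$, and consider all designs with at most $k_i$ units of type $i$. A method is \emph{valid} if $\Pp\{L_\psi\le\psi(r)\}\ge1-\alpha$ for every such design and all parameter values. Its \emph{margin}, or worst-case median shortfall, is the smallest $w\ge0$ such that
\[
\Pp\{L_\psi\ge\psi(r)-w\}\ge1/2
\]
for every design and all parameter values. Both requirements concern one design at a time. Let $w_{\rm all}$ be the infimum of the margin over valid methods, and $w_{\rm ord}$ the infimum over valid order-preserving methods. Put
\[
k_*=\max_i k_i,\qquad N=\sum_{i=1}^d\binom{k_i}{2}.
\]
Thus $N$ counts the pairs of available units that have the same type.

\begin{theorem}\label{thm:minimax}
Let $0<\alpha<1/2$. For all $n,d,k_1,\dots,k_d\ge1$,
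\[
w_{\rm all}\asymp\min\Big\{1,\sqrt{\frac{k_*}{n}}\Big\},\qquad
w_{\rm ord}\asymp\min\Big\{1,\sqrt{\frac{k_*}{n}}+\frac{\sqrt N}{n}\Big\},
\]
with constants depending only on $\alpha$. If $k_*\le n/2$, the second rate is attained by
\begin{equation}\label{eq:plugin}
L_\psi=\Big(\psi(\check r)-\sqrt{\frac{\log(1/\alpha)}{2\lfloor n/k_*\rfloor}}-\frac{\sqrt N}{n}\Big)_+,
\end{equation}
where $\check r_i$ is the fraction of type-$i$ specimens that survive to time $t$.
\end{theorem}

The limit \eqref{eq:plugin} lies in $[0,1]$, and is monotone in both the design and the mission time. For a small target margin $w$, the required number of specimens per type is of order $k_*/w^2$ in general, and of order $k_*/w^2+\sqrt N/w$ under order preservation. When every $k_i=2$, the extra term is $\sqrt d/w$. If $n$ is much smaller than $\sqrt d$, the failure is almost total.

\begin{corollary}\label{cor:collapse}
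There is an absolute constant $c>0$ such that the following holds. Let $d=2m$ and $k_i=2$ for all $i$, and suppose that $\xi=\exp(-cm/n^2)<(1-\alpha)/2$. For every valid order-preserving method, there are a $k$-out-of-$m$ system $\psi$ of $2\times2$ modules and a parameter $r$ such that
\[
\psi(r)\ge1-\xi,\qquad \Pp_r(L_\psi\le\xi)\ge1-\alpha-2\xi .
\]
\end{corollary}

For the same systems, a valid method that may bend back has margin $O(n^{-1/2})$, whatever the value of $m$. The lower bounds come from two coupled draws from one posterior distribution. Each draw determines a design. The second design always dominates the first, yet it is typically much less reliable when each is evaluated at its own draw.

\section{Conclusions}\label{sec:end}

When component types are repeated, the gain of DBPT over BP cannot in general be kept, locally uniformly, while the order of designs is preserved. For the $2\times2$ system, the bend-back probability of an informative second-order method can be reduced from $68.3\%$ to order $n^{-1/2}$, and no further. Over all systems with given repetition bounds, preserving the order adds a term of order $\sqrt N/n$ to the minimax margin.

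We have determined rates and not optimal constants, and we have not studied finite numbers of resamples. The least favorable designs in Section~\ref{sec:large} are voting systems whose units have reliability near $1/2$. The corresponding rates for purely series-parallel designs, and for relative error when failures are rare, remain open.

\appendix
\section{Proofs}

The positive constants $c,C$ may change between occurrences. They never depend on $n$ or, in the lower bounds, on the method. Auxiliary random numbers are included in the sample space.

With $\sigma_i$ fixed, each type forms a one-parameter exponential family. For a Weibull lifetime $T$, the variable $(T/t)^{1/\sigma_i}$ is exponential with rate $-\log r_i$, and we put $\eta_i=\log r_i$. For a log-normal lifetime, $\sigma_i^{-1}\log(T/t)$ is $N(\eta_i,1)$ with $\eta_i=\Phi^{-1}(r_i)$. The data thus have density
\[
f_r=\exp\{\eta(r)^TX-n\Lambda(\eta(r))\}
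\]
with respect to a fixed measure, where $X$ is the sufficient statistic and $\Lambda$ is smooth.

\begin{lemma}\label{lem:family}
For fixed $d$ and parameters in a compact subset of $(0,1)^d$, the following hold.
\begin{enumerate}
\item[(a)] The total variation distance between $\Pp_r$ and $\Pp_{r'}$ is at most $C\sqrt n|r-r'|$.
\item[(b)] If $2\eta(r^1)=\eta(r^0)+\eta(r^2)$, then $f_{r^1}\le\exp(Cn|r^1-r^0|^2)(f_{r^0}f_{r^2})^{1/2}$.
\item[(c)] Given $\bar r,K',\gamma$, there are $c>0$ and an event of $\Pp_{\bar r}$-probability at least $1-\gamma/2$ on which $f_r\ge cf_{\bar r}$ for all $|r-\bar r|\le K'n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence is at most $Cn|r-r'|^2$, so (a) is Pinsker's inequality. In (b), the logarithm of $f_{r^1}/(f_{r^0}f_{r^2})^{1/2}$ is $n/2$ times a second difference of $\Lambda$. For (c),
\[
\log(f_r/f_{\bar r})=\{\eta(r)-\eta(\bar r)\}^T(X-\E_{\bar r}X)+O(n|r-\bar r|^2),
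\]
and Chebyshev's inequality gives $|X-\E_{\bar r}X|\le C\sqrt n$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both partial derivatives of $\psi_j$ are positive. Hence $(x-y,\psi_j)$ is a smooth coordinate system near $\bar r$, for $j=0,1$. Let
\[
\mathcal I=\{v:|v-\psi_0(\bar r)|\le2Kn^{-1/2}\}.
\]
For $v\in\mathcal I$ and large $n$, let $r^0(v)$ and $r^1(v)$ be the points where $\psi_1=v$ and $x-y$ equals $0$ and $n^{-1/2}$, respectively. Define $r^2(v)$ by $\eta(r^2)=2\eta(r^1)-\eta(r^0)$. By \eqref{eq:square},
\[
\psi_0(r^0)=v,\qquad \psi_0(r^1)=v-1/n .
\]
Taking second differences in the coordinates $\eta$ gives $\psi_j(r^2)=v+O(1/n)$. So $r^2$ is within $O(1/n)$ of a point where $\psi_0=v$, and of a point where $\psi_1=v$. Choose $K'$ so that all these points lie in $\K_n$. Write $\varepsilon=\varepsilon(\K_n)$, $\beta=\beta(\K_n)$ and $\delta=2\varepsilon+\beta$.

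Let $E_v=\{L_0\le v<L_1\}$. For $r\in\K_n$,
\begin{equation}\label{eq:between}
0\le\Pp_r(E_v)-\{\Pp_r(L_0\le v)-\Pp_r(L_1\le v)\}=\Pp_r(L_1\le v<L_0)\le\beta .
\end{equation}
At $r^0$, both terms in braces are coverage probabilities, so $\Pp_{r^0}(E_v)\le\delta$. At $r^2$, each is within $Cn^{-1/2}$ of a coverage probability by Lemma~\ref{lem:family}(a), so $\Pp_{r^2}(E_v)\le\delta+Cn^{-1/2}$. Lemma~\ref{lem:family}(b) and the Cauchy--Schwarz inequality now give
\[
\Pp_{r^1}(E_v)\le C\{\delta(\delta+n^{-1/2})\}^{1/2}.
\]
At $r^1$ we also have $\Pp_{r^1}(L_1\le v)\le1-\alpha+\varepsilon$ and $\Pp_{r^1}(L_0\le v-1/n)\ge1-\alpha-\varepsilon$. The first inequality in \eqref{eq:between} therefore yields
\begin{equation}\label{eq:window}
\Pp_{r^1(v)}(v-1/n<L_0\le v)\le\Pp_{r^1(v)}(E_v)+2\varepsilon\le C\{\delta(\delta+n^{-1/2})\}^{1/2}.
\end{equation}

Integrate \eqref{eq:window} over $v\in\mathcal I$. The events in \eqref{eq:informative} and Lemma~\ref{lem:family}(c) occur together with $\Pp_{\bar r}$-probability at least $\gamma/2$. On their intersection, $[L_0,L_0+1/n)\subset\mathcal I$ for large $n$, and $f_{r^1(v)}\ge cf_{\bar r}$ for all $v\in\mathcal I$. By Fubini's theorem,
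\[
\frac{c\gamma}{2n}\le\frac{4K}{\sqrt n}\,C\{\delta(\delta+n^{-1/2})\}^{1/2}.
\]
Thus $(\sqrt n\delta)(\sqrt n\delta+1)$ is bounded away from zero, and so is $\sqrt n\delta$.
\end{proof}

The next two lemmas are Edgeworth calculations of a standard kind \citep{hall}, given in the uniform form that we need. Fix $d$. Stack the sample means of $(Z,Z^2)$, $Z\sim F_i$, that enter \eqref{eq:transform}, using $\bar E_i$ for an exponential type. Let $\Xi$ be this vector, standardized to have mean zero and identity covariance. Its law is free of $r$. Let $G$ be a standard normal vector of the same dimension.

The summands have moments of all orders, and a sum of two of them has a density. For such summands the Edgeworth expansion holds in total variation \citep[Theorem~19.5]{br}. In particular, the law of $\Xi$ is within $O(n^{-1})$ of the signed measure with density $1+n^{-1/2}p_3$ relative to the law of $G$, where $p_3$ is the usual cubic Edgeworth polynomial. It follows that $\Pp(|\Xi|>\log n)=O(n^{-1})$. Below, $O_*(a_n)$ denotes a function of $\Xi$ that is bounded on $\{|\Xi|\le\log n\}$ by $a_n$ times a fixed polynomial in $|\Xi|$.

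\begin{lemma}\label{lem:slab}
Let $e$ be a unit vector and $S=e^T\Xi$. Suppose that $T=S+n^{-1/2}q(\Xi)+O_*(n^{-1})$, where $q$ and its local Lipschitz constant are bounded by a fixed polynomial. Then, uniformly in such $e,q$ and in bounded $u$,
\[
\Pp(T\le u)=\Phi(u)-n^{-1/2}\phi(u)\big[\lambda(e)(u^2-1)+\E\{q(G)\mid e^TG=u\}\big]+O(n^{-1}),
\]
where $\lambda$ is a fixed cubic form. The symmetric difference of $\{T\le u\}$ and $\{S\le u\}$ has probability $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
At a cost of $O(n^{-1})$, use the Edgeworth measure and restrict to $|\Xi|\le\log n$. Fix $\Xi^\perp=\Xi-Se$ and put $u'=u-n^{-1/2}q(\Xi^\perp+ue)$. For large $n$, the events $\{T\le u\}$ and $\{S\le u'\}$ agree when $|S-u|>1$. When $|S-u|\le1$,
\[
T-u=S-u'+O(\omega n^{-1/2}|S-u'|+\omega n^{-1}),
\]
where $\omega$ is a fixed polynomial in $|\Xi^\perp|$. The two events thus agree unless $|S-u'|\le C\omega/n$. Moving the threshold for $S$ from $u$ to $u'$ changes the integral over $S$ by $\phi(u)(u'-u)$, up to $n^{-1}$ times a polynomial in $|\Xi^\perp|$. Integrating over $\Xi^\perp$ proves both claims. The term containing $\lambda$ is the skewness term of $\Pp(S\le u)$.
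\end{proof}

For a design $\psi$ and a smooth function $J$, say that $\mathcal L_n$ is a \emph{rule with coefficient $J$} if, uniformly on compact subsets of $(0,1)^d$,
\[
\mathcal L_n(r)=\psi(r)-z\tau_\psi(r)n^{-1/2}+J(r)n^{-1}+O(n^{-3/2}).
\]

\begin{lemma}\label{lem:expansion}
There is a smooth function $J_\psi$, given by \eqref{eq:J} below, such that every rule with coefficient $J$ satisfies
\begin{equation}\label{eq:coverage}
\Pp_r\{\mathcal L_n(\hat r)\le\psi(r)\}=1-\alpha-\frac{\phi(z)\{J(r)-J_\psi(r)\}}{\tau_\psi(r)\sqrt n}+O(n^{-1})
\end{equation}
uniformly on compact sets. BP is given by such a rule, and DBPT by one with coefficient $J_\psi$.
\end{lemma}

\begin{proof}
The estimator $\hat r$ is a smooth function of $(r,\Xi/\sqrt n,1/n)$ near $(r,0,0)$. Hence
\[
\sqrt n(\hat r-r)=A\Xi+n^{-1/2}B(\Xi)+O_*(n^{-1}),
\]
where $AA^T=\Sigma$ is positive definite and $B$ is a vector of quadratic polynomials. Both $A$ and $B$ are smooth in $r$. Write $g=\nabla\psi$, $H=\nabla^2\psi$, $\tau=\tau_\psi>0$ and $e=A^Tg/\tau$. Then
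\[
\frac{\sqrt n\{\psi(\hat r)-\psi(r)\}}{\tau}=S+\frac{q(\Xi)}{\sqrt n}+O_*(n^{-1}),\qquad
\tau q(\Xi)=g^TB(\Xi)+\tfrac12(A\Xi)^TH(A\Xi).
\]
Put $h(u)=\lambda(e)(u^2-1)+\E\{q(G)\mid e^TG=u\}$. Inverting the expansion of Lemma~\ref{lem:slab} gives, for bounded $u$,
\begin{equation}\label{eq:quantile}
Q_\psi\{\Phi(u);r\}=\psi+\tau u\,n^{-1/2}+\tau h(u)n^{-1}+O(n^{-3/2}).
\end{equation}
Taking $u=-z$ proves the claim about BP.

For a rule with coefficient $J$,
\begin{equation}\label{eq:rule}
\frac{\sqrt n\{\mathcal L_n(\hat r)-\psi(r)\}}{\tau}
=S-z+\frac1{\sqrt n}\Big\{q(\Xi)-\frac{z\nabla\tau^TA\Xi}{\tau}+\frac J\tau\Big\}+O_*(n^{-1}).
\end{equation}
Since $Ae=\Sigma g/\tau$, Lemma~\ref{lem:slab} at $u=z$ gives \eqref{eq:coverage} with
\begin{equation}\label{eq:J}
J_\psi=z^2\,\nabla\tau^T\Sigma g/\tau-\tau h(z).
\end{equation}

Finally, let $p_a=\Phi(-z+an^{-1/2})$, with $a$ in a bounded set. By \eqref{eq:quantile}, $Q_\psi(p_a;\cdot)$ is a rule with coefficient $\tau\{a+h(-z)\}$, uniformly in $a$. The events $\{U_\psi(\psi(r);\hat r)\ge p_a\}$ and $\{Q_\psi(p_a;\hat r)\le\psi(r)\}$ coincide. By \eqref{eq:coverage}, their probability crosses $1-\alpha$ at
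\[
a=J_\psi/\tau-h(-z)+O(n^{-1/2}).
\]
So $\alpha_\psi(r)=p_a$ for such a value of $a$. Substitution in \eqref{eq:quantile} shows that $Q_\psi\{\alpha_\psi(r);r\}$ has coefficient $J_\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dbpt}]
The coverage claims follow from Lemma~\ref{lem:expansion}. Equation \eqref{eq:rule} also shows that both methods satisfy \eqref{eq:informative} for suitable $K,\gamma$ and large $n$.

Let $\ell=(1,-1)^T$ and $V(r)=\ell^T\Sigma(r)\ell$. On the diagonal $x=y$, the two layouts have the same gradient $g$, and their Hessians differ by $2\ell\ell^T$. By symmetry $g$ is a multiple of $(1,1)^T$ and $\Sigma$ is a multiple of the identity, so $\ell^T\Sigma g=0$. The Hessian enters $\nabla(\tau^2)$ only through $2H\Sigma g$. Consequently $\tau_{\psi_1}-\tau_{\psi_0}$ and its gradient vanish on the diagonal.

There the two polynomials $\tau q$ differ by $(\ell^TA\Xi)^2$. The variable $\ell^TAG$ has variance $V$ and is independent of $e^TG$. Thus \eqref{eq:J} gives $J_{\psi_1}-J_{\psi_0}=-V$ on the diagonal. By smoothness, on compact sets,
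\[
\tau_{\psi_1}-\tau_{\psi_0}=O\{(x-y)^2\},\qquad J_{\psi_1}-J_{\psi_0}=-V+O(|x-y|).
\]
Put $W=\sqrt n(\hat x-\hat y)$. Whenever $\hat r$ lies in a fixed compact subset of $(0,1)^2$, we obtain
\begin{equation}\label{eq:difference}
n\big(L_1^{\rm DBPT}-L_0^{\rm DBPT}\big)=W^2-V(\hat r)+O\{(1+W^2)n^{-1/2}\}.
\end{equation}
At $r=(\rho,\rho)$ this converges in law to $V(r)(\chi_1^2-1)$, and $\Pp(\chi_1^2<1)=2\Phi(1)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $r\in\K$. We work on $\{|\Xi|\le\log n\}$, where $\hat r$ lies in a fixed compact subset of $(0,1)^2$ for large $n$. By \eqref{eq:difference},
\[
nD=\{V(\hat r)-W^2\}_++O(n^{-1/2}).
\]
Hence $p=O(n^{-1/2})$ there. A reversal requires the reset to zero, so $\beta(\K)=O(n^{-1/2})$.

Let $e,S,\tau$ refer to $\psi_1$, and put
\[
W^\perp=\sqrt n(x-y)+\ell^TA\Xi^\perp,\qquad \zeta(\Xi^\perp)=\{V(r)-(W^\perp)^2\}_+ .
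\]
The function $\zeta$ is bounded and Lipschitz, uniformly in $n$ and $r$. Since $\ell^TAe=O(|x-y|)$,
\[
W-W^\perp=O(|S|\,|x-y|)+O_*(n^{-1/2}).
\]
If $\sqrt n|x-y|>C(1+|\Xi|)$ for a large constant $C$, then $D$ and $\zeta$ both vanish. Otherwise $W-W^\perp=O_*(n^{-1/2})$. In either case $nD=\zeta+O_*(n^{-1/2})$.

Let $\bar\zeta$ be the expectation of $\zeta$ with $G$ in place of $\Xi$. Replacing $L_1$ by $L_1+D$ adds $\zeta/\tau$ inside the braces in \eqref{eq:rule}. By Lemma~\ref{lem:slab},
\[
\Pp_r\{L_1+D\le\psi_1(r)\}=1-\alpha-\frac{\phi(z)\bar\zeta}{\tau\sqrt n}+O(n^{-1}).
\]
The reset raises the coverage by $\E_r[p\,1\{L_1+D>\psi_1(r)\}]$. Here $p=\phi(z)\zeta/(\alpha\tau\sqrt n)+O_*(n^{-1})$, and the event differs from $\{S>z\}$ with probability $O(n^{-1/2})$. The law of $\Xi$ is within $O(n^{-1/2})$ of the normal law, under which $S$ and $\Xi^\perp$ are independent. The gain is therefore $\phi(z)\bar\zeta/(\tau\sqrt n)+O(n^{-1})$, which cancels the loss. All the estimates are uniform on $\K$.
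\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
In this proof the constants depend at most on $\alpha$.

\textbf{1) Upper bounds.} If $k_*>n/2$, use $L_\psi=0$. Otherwise put $\nu=\lfloor n/k_*\rfloor$ and $a=\{\log(1/\alpha)/(2\nu)\}^{1/2}$. Let $\tilde R_\psi$ be the conditional probability, given the data, that the design survives to time $t$ when its positions are filled with tested specimens drawn without replacement.

Disjoint groups of specimens provide $\nu$ independent copies of the system. The statistic $\tilde R_\psi$ is the surviving fraction of these copies, averaged over all permutations within types. By Jensen's inequality, its moment generating function is at most that of a mean of $\nu$ Bernoulli variables with success probability $\psi(r)$. As in \citet{hoeffding}, each of the events $\pm\{\tilde R_\psi-\psi(r)\}>a$ then has probability at most $e^{-2\nu a^2}=\alpha$. So $(\tilde R_\psi-a)_+$ is valid, with margin at most $2a$.

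Drawing with replacement gives $\psi(\check r)$ in place of $\tilde R_\psi$. For $k$ draws from any two-color urn of size $n$, the Kullback--Leibler divergence of sampling without replacement from sampling with replacement is at most
\[
\frac{k(k-1)}{2(n-1)(n-k+1)};
\]
see \citet{stam} or \citet[Eq.~(6)]{johnson}. By exchangeability it is the same for ordered draws as for counts. For $k\le n/2$ the bound is at most $k(k-1)/n^2$. Summing over types and applying Pinsker's inequality gives $|\tilde R_\psi-\psi(\check r)|\le\sqrt N/n$ for every data set. Thus \eqref{eq:plugin} is valid, with margin at most $2a+2\sqrt N/n$. It preserves order because the amount subtracted is the same for all designs.

\textbf{2) The lower bound for all valid methods.} For odd $b$, let $M_b(x)$ be the reliability of a block that works when a majority of its $b$ units work. Then $M_b(1/2)=1/2$ and
\[
M_b'(1/2+u)=M_b'(1/2)(1-4u^2)^{(b-1)/2},\qquad c\sqrt b\le M_b'(1/2)\le\sqrt b .
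\]
So $M_b$ is concave on $[1/2,1]$, and
\begin{equation}\label{eq:majority}
c\sqrt b\,u\le M_b(1/2+u)-1/2\le\sqrt b\,u\qquad\text{for }0\le u\le1/(4\sqrt b).
\end{equation}
Take the largest odd $b\le\min(k_*,n)$, and build the block from a type with $k_i=k_*$. Compare $r_i=1/2$ with $r_i=1/2+u$, where $u=c_0n^{-1/2}$. By Lemma~\ref{lem:family}(a), the total variation distance is below $1/2-\alpha$ for small $c_0$. If the margin were less than $M_b(1/2+u)-1/2$, the event $\{L>1/2\}$ would have probability at most $\alpha$ at the first point and at least $1/2$ at the second. This is impossible, so
\[
w_{\rm ord}\ge w_{\rm all}\ge c\min\{1,\sqrt{k_*/n}\}.
\]

\textbf{3) A family of designs.} Put $g_0=\min(1,\sqrt N/n)$. It remains to prove $w_{\rm ord}\ge cg_0$. By Step 2 we may assume that
\begin{equation}\label{eq:regime}
g_0>A_0\sqrt{k_*/n}
\end{equation}
for a large constant $A_0\ge1$, chosen last. Then $k_*\le n$ and $N\ge nk_*\ge k_*^2$. In particular, at least two types have $k_i\ge2$.

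Sort the types with $k_i\ge2$ in decreasing order of $k_i$, and form consecutive pairs $j=1,\dots,m$. Let $b_j$ be the largest odd integer not exceeding $k_{2j}/2$, so that $b_j\ge k_{2j}/5$. Write $\|b\|^2=\sum_jb_j^2$. Since $2N\le k_*^2+2\sum_jk_{2j}^2$, we have $\|b\|^2\ge N/50$.

Module $j$ is the $2\times2$ system on pair $j$, with each unit replaced by a majority block of $b_j$ units of that type. It may be matched or mixed. Let $Y_j$ indicate that it works. The whole system works when $\sum_jb_jY_j\ge\vartheta$, for a threshold $\vartheta$ fixed in Step 5. Any irrelevant units are deleted. By \eqref{eq:square}, enlarging the set of mixed modules moves the design upward in the order $\preceq$.

In each pair, give the second type reliability $1/2$. For the first type, consider three reliabilities $1/2+u_l$, $l=0,1,2$, where $0=u_0<u_1<u_2$ and the natural parameters are equally spaced with step $c_1n^{-1/2}$. Let $f_0,f_1,f_2$ be the densities of its sample. By smoothness and Lemma~\ref{lem:family}(b), a small absolute constant $c_1$ ensures, for every $n\ge1$, that
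\[
u_1\ge cn^{-1/2},\qquad u_2\le\min\{2.2u_1,\,1/(4\sqrt n)\},\qquad f_1\le2\sqrt{f_0f_2}\le8f_0+f_2/8 .
\]
In state $l$, mixing module $j$ raises its reliability by $\Delta_{jl}=\{M_{b_j}(1/2+u_l)-1/2\}^2$. From \eqref{eq:majority} and concavity,
\begin{equation}\label{eq:gains}
\Delta_{j0}=0,\qquad \Delta_{j1}\ge cb_j/n,\qquad \Delta_{j2}\le5\Delta_{j1}.
\end{equation}
In all states and both layouts, the module reliability lies in $[9/16,49/64]$ and is within $C\sqrt{k_*/n}$ of $9/16$.

\textbf{4) Two coupled posterior draws.} Give the states $0,1,2$ the prior probabilities $64/73$, $8/73$ and $1/73$, independently across modules. Generate the data from the resulting mixture. Since $8f_1\le64f_0+f_2$, the posterior probability of state $1$ is at most $1/2$ for every sample.

Given the data, we can therefore draw $I_j$ and $I_j'$ so that each has the posterior law and they are never both equal to $1$. Do this independently across modules, and independently of the method's random numbers. Each of $I$ and $I'$ then has the prior law, and given either one, the data have the corresponding sampling law.

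Let $\psi$ mix exactly the modules with $I_j=1$, and let $\psi'$ mix exactly those with $I_j'\ne1$. Then $\psi\preceq\psi'$ always. Let $R$ be the reliability of $\psi$ in state $I$, and $R'$ that of $\psi'$ in state $I'$.

Consider a valid order-preserving method with margin $w$. Conditioning on $I$ fixes both the design $\psi$ and the parameter, and likewise for $I'$ and $\psi'$. As there are finitely many designs, we get
\begin{equation}\label{eq:three}
\Pp(L_\psi\ge R-w)\ge\tfrac12,\qquad \Pp(L_{\psi'}\le R')\ge1-\alpha,\qquad \Pp(L_\psi\le L_{\psi'})=1 .
\end{equation}
It follows that
\begin{equation}\label{eq:close}
\Pp(R-R'\le w)\ge1/2-\alpha .
\end{equation}

\textbf{5) Separating $R$ and $R'$.} Let $\pi_j$ and $\pi_j'$ be the expected reliabilities of module $j$ in the two constructions. The contribution of the matched layout has the same mean in both. Hence \eqref{eq:gains} gives
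\[
\pi_j-\pi_j'=(8\Delta_{j1}-\Delta_{j2})/73\ge cb_j/n .
\]
Choose $\vartheta=\sum_jb_j(\pi_j+\pi_j')/2$. By independence across modules, $\E R$ is the probability that $\sum_jb_jY_j\ge\vartheta$ for independent Bernoulli variables $Y_j$ with means $\pi_j$. The same holds for $\E R'$ with means $\pi_j'$.

The means of these two sums lie on opposite sides of $\vartheta$, at distance at least $c\|b\|^2/n$. Both standard deviations are of order $\|b\|$. The Berry--Esseen error is at most $Ck_*/\|b\|\le C\sqrt{k_*/n}$. Therefore
\[
\E R-\E R'\ge cg_0-C\sqrt{k_*/n}.
\]

Let $\Psi$ be the multilinear reliability function of the voting structure. Then $R=\Psi(P_1,\dots,P_m)$, where the module reliabilities $P_j$ are independent with means $\pi_j$. By Step 3, $\operatorname{var}P_j\le\chi\pi_j(1-\pi_j)$ with $\chi=Ck_*/n$, and $\chi\le1$ when $A_0$ is large. Expanding $\Psi$ about $\pi$, with sums over nonempty sets $\mathcal S$ of modules, gives
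\[
\operatorname{var}R=\sum_{\mathcal S}\{\partial_{\mathcal S}\Psi(\pi)\}^2\prod_{j\in\mathcal S}\operatorname{var}P_j
\le\chi\sum_{\mathcal S}\{\partial_{\mathcal S}\Psi(\pi)\}^2\prod_{j\in\mathcal S}\pi_j(1-\pi_j)\le\chi/4 .
\]
The last inequality holds because the last sum is the variance of the indicator $\Psi(Y)$. The same bound holds for $R'$.

By Chebyshev's inequality, with probability greater than $1/2+\alpha$,
\[
R-R'\ge cg_0-C\sqrt{k_*/n}.
\]
These constants do not depend on $A_0$. By \eqref{eq:regime}, the right side is at least $cg_0/2$ once $A_0$ is large. This event intersects the one in \eqref{eq:close}, so $w\ge cg_0/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
Use the modules, coupling and threshold above with every $b_j=1$. In this case their construction does not need \eqref{eq:regime}, and the voting structure is $\lceil\vartheta\rceil$-out-of-$m$. Since $\pi_j-\pi_j'\ge c/n$, Hoeffding's inequality gives $1-\E R\le\xi^2$ and $\E R'\le\xi^2$, provided the constant in $\xi$ is small enough. By Markov's inequality and the last two statements in \eqref{eq:three},
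\[
\Pp(R\ge1-\xi,\ L_\psi\le\xi)\ge1-\alpha-2\xi>0 .
\]
For some value of $I$, the conditional probability of this event is at least as large. That value determines the required design and parameter.
\end{proof}

\end{document}
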